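\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How much exploration does a time-inconsistent equilibrium need?\\
Convergence and hardness for randomized activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the equilibrium of a time-inconsistent irreversible decision can be learned. The decision is randomized through a bounded activation rate and regularized by entropy at temperature $\lambda\le1$. The horizon is infinite, costs are bounded and may have either sign, policies are stationary, and the discount function $D$ is continuous, nonincreasing and integrable.

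If $\lambda$ exceeds thirty times the $L^1$ distance from $D$ to the exponentials, then for every Markov state process the equilibrium is unique, policy iteration converges geometrically, and an equilibrium action can be learned with a number of simulator queries independent of the state space. Conversely, let $D$ be any non-exponential discount function, and let the temperature and the equilibrium tolerance be below a constant depending only on $D$. Then, on suitable finite Markov chains, policy iteration fails for every choice of step sizes, learning one action requires querying a fixed fraction of all states, and computing an approximate equilibrium is PPAD-hard.

For nondegenerate mixtures of exponentials with rates in a fixed compact subinterval of $(0,\infty)$, both thresholds are of the order of the variance of the rate. For these mixtures, failure of policy iteration and unbounded query complexity already occur for Brownian motion with a large enough ratio of drift to volatility.
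\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) usually proceeds in three steps: randomize the control and reward its entropy, learn the regularized solution, and send the temperature to zero \cite{WZZ,JZ}. For irreversible decisions, the first step has been carried out through stopping intensities \cite{Dong,DSXZ} and through the cumulative probability of having stopped \cite{DFX}.

Liang, Luo and Yu \cite{LLY} brought this program to singular control and irreversible reinsurance by randomizing the time at which a control law is activated. Their activation problem is time-inconsistent, so the object to be learned is an equilibrium between successive selves in the sense of Strotz \cite{Strotz}. They note that policy improvement is then unavailable, leave the convergence of policy iteration open, and learn the equilibrium by a martingale method instead. This raises a question that goes beyond their model. Is the difficulty only a gap in the analysis, or does time-inconsistency obstruct learning by any method?

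Equilibria have been studied for stopping in \cite{HZ,CL} and for singular control in \cite{LLYuan,BLR}. The recent algorithmic results are positive. Yu and Yuan \cite{YY} use entropy regularization to construct equilibria of mean-field stopping problems and propose a policy iteration. Huang, Yu and Zhang \cite{HYZ} prove convergence of policy iteration for regularized time-inconsistent drift control. The preprint \cite{ICPI} gives a convergent iteration for finite-horizon stopping of multidimensional diffusions under non-exponential discounting.

We answer the question for stationary infinite-horizon activation problems with bounded costs, when the inconsistency comes from an integrable discount function $D$. There are three contributions.

First, exploration proportional to the inconsistency suffices. Let $\iota(D)$ be the $L^1$ distance from $D$ to the exponentials, and let activation rates be at most one. If $30\,\iota(D)<\lambda\le1$, then the equilibrium is unique, policy iteration converges from every initial policy, and the query complexity does not depend on the state space (Theorem~\ref{thm:high}).

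Second, for \emph{every} non-exponential $D$, some exploration is necessary. Once the temperature and the tolerance are below a constant $\gamma(D)>0$, the following hold on suitable finite chains (Theorem~\ref{thm:low}).
\begin{itemize}
\item Policy iteration never reaches an approximate equilibrium from certain initial policies, however it is damped.
\item Every learning algorithm must query a fixed fraction of the states.
\item Computing an approximate equilibrium is PPAD-hard, even when the model is known.
\end{itemize}
Thus exponential discounting is the only discounting under which policy iteration converges in all finite models at all temperatures in $(0,1]$. For the weighted discount functions of \cite{EWZ}, with rates in a fixed compact subinterval of $(0,\infty)$, the two thresholds agree up to a constant factor (Corollary~\ref{cor:var}).

Third, the obstruction is not caused by the bound on the rate or by the use of chains. If $D$ has a bounded continuous derivative, the two hardness results hold for unregularized equilibria with singular activation (Theorem~\ref{thm:sing}). For nondegenerate weighted $D$, policy iteration and learning already fail when the state is a Brownian motion with drift, as in \cite{LLY}, provided the volatility is small relative to the drift (Theorem~\ref{thm:bm}).

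The mechanism is that an indifferent self does not care what she does, but her predecessors do. A tiny change in her incentives therefore causes a change of fixed size in theirs, and discounting no longer damps the influence of the remote future. We use this to build threshold networks.

Several ingredients come from elsewhere. The view of policy iteration as Newton's method is classical \cite{PB}. Discontinuity of equilibrium values in the data is known \cite{BWZ}. Our cycling example is modelled on Jordan's three-player game \cite{Jordan}. The PPAD reduction starts from the Pure-Circuit problem \cite{DFHM} and is in the spirit of hardness results for stochastic games \cite{DGZ,JMS}, where the players' rewards can be chosen freely. Hardness for decision processes with a time-varying discount factor is proved in \cite{Gan}. Here there is one irreversible decision and one cost function, and the discount function is fixed in advance. To our knowledge, no such lower bounds or matching temperature thresholds were known in this setting.

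The negative results are worst-case statements. They do not decide whether policy iteration converges for the particular outer problem of \cite{LLY}, whose inconsistency comes from the initial state and whose policies also depend on the activated fraction.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:high} treats high temperatures. Section~\ref{sec:net} constructs the networks, and Section~\ref{sec:low} derives the lower bounds. Sections~\ref{sec:sing} and~\ref{sec:bm} treat singular activation and Brownian states.

\section{Randomized Activation under General Discounting}\label{sec:model}

A \emph{discount function} is a continuous nonincreasing $D:[0,\infty)\to[0,1]$ with $D(0)=1$ and $m:=\int_0^\infty D(t)\,dt<\infty$. Put
\[
\iota(D):=\inf_{\beta>0}\int_0^\infty|D(t)-e^{-\beta t}|\,dt .
\]
A \emph{model} consists of a jointly measurable time-homogeneous Markov process $X$ on a measurable space $E$ and measurable functions $h,c:E\to[-1,1]$. Here $h$ is the net running cost before activation, and $c$ is the net cost of activating, for instance of entering a reinsurance contract.

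A \emph{policy} is a measurable activation rate $p:E\to[0,1]$. It generates the activated fraction and the activation time
\[
\eta_t=1-\exp\Big(-\int_0^tp(X_s)\,ds\Big),\qquad \tau=\inf\{t:\eta_t\ge Z\},
\]
where $Z$ is uniform on $[0,1]$ and independent of $X$. Let $R(p)=p\log p+(1-p)\log(1-p)\in[-\log2,0]$. At temperature $\lambda\in[0,1]$ the cost is
\begin{align}
J^p(x)&=\E_x\Big[\int_0^\tau D(t)\big(h+\lambda R(p)\big)(X_t)\,dt+D(\tau)c(X_\tau)1_{\{\tau<\infty\}}\Big]\notag\\
&=\E_x\int_0^\infty D(t)(1-\eta_t)k_p(X_t)\,dt,\qquad k_p:=h+pc+\lambda R(p).\label{cost}
\end{align}
Note that $|k_p|\le3$. Write $q^p=J^p-c$ and
\[
\Phi(q)=\max_{p\in[0,1]}\{pq-\lambda R(p)\}.
\]
For $\lambda>0$ we have $\Phi(q)=\lambda\log(1+e^{q/\lambda})$, with maximizer $B(q)=(1+e^{-q/\lambda})^{-1}$. For $\lambda=0$ we have $\Phi(q)=q^+$, and we set $B(q)=1_{\{q>0\}}$.

\begin{definition}[Approximate equilibrium]
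For $\eps\ge0$, a policy $p$ is an \emph{$\eps$-equilibrium} if
\[
\Phi(q^p)-pq^p+\lambda R(p)\le\eps\quad\text{on }E.
\]
An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

On a finite chain, the left side is the largest first-order gain per unit time from changing the rate during a short initial interval. So this is the usual weak equilibrium condition. Equilibria exist on finite chains by Kakutani's theorem, because $q^p$ is continuous in $p$.

\emph{Policy iteration} with step sizes $\alpha_n\in[0,1]$ is
\begin{equation}\label{PI}
p_{n+1}=(1-\alpha_n)p_n+\alpha_nB(q^{p_n}).
\end{equation}
This includes the undamped iteration ($\alpha_n=1$) and fictitious play ($\alpha_n=1/(n+2)$).

A learner knows $D$, $\lambda$ and $E$. A \emph{query} at $(x,t)$ returns $h(x)$, $c(x)$ and a fresh sample of $X_t$ started at $x$. Queries may be made adaptively and at arbitrary states. An algorithm \emph{learns the action at $x_0$} on a family of models if, in each of them, with probability at least $2/3$ it returns a number within $1/4$ of $p(x_0)$ for some $\eps$-equilibrium $p$.

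To treat iterates and equilibria together, call $p'$ a \emph{$\gamma$-response to $p$} if
\begin{equation}\label{resp}
(1-p')(q^p)^++p'(q^p)^-\le\gamma\quad\text{on }E.
\end{equation}
Since $\Phi(q)\ge q^+$ and $R\ge-1$, the policy $B(q^p)$ is a $\lambda$-response to $p$. For the same reason, an $\eps$-equilibrium is a $(\lambda+\eps)$-response to itself.

\section{Convergence at High Temperature}\label{sec:high}

Throughout, $\|\cdot\|$ denotes the supremum norm.

\begin{theorem}\label{thm:high}
Suppose that $30\,\iota(D)<\lambda\le1$.
\begin{enumerate}
\item[(a)] Every model has exactly one equilibrium $\hat p$.
\item[(b)] For every $p_0$, undamped policy iteration satisfies $\|p_n-\hat p\|\le2^{n_0-n}$, where $n_0=\lceil50m/\lambda\rceil$.
\item[(c)] For every $\eps'>0$ there are a number $N(D,\lambda,\eps')$ and an algorithm which, in every model and at every state $x$, estimates $\hat p(x)$ with mean absolute error at most $\eps'$ using at most $N(D,\lambda,\eps')$ queries.
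\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\beta>0$ with $\iota:=\int_0^\infty|D(t)-e^{-\beta t}|\,dt\le\lambda/30$, and put
\[
G_pk(x)=\E_x\int_0^\infty e^{-\beta t}(1-\eta_t)k(X_t)\,dt .
\]
Then $G_pp\le1$. By Kac's formula, a bounded measurable $v$ equals $G_pk$ if and only if $v=G_0(k-pv)$.

\medskip\noindent\textbf{Step 1: The exponential problem.}
The map $v\mapsto G_1(h+v-\Phi(v-c))$ is a contraction, since $0\le\Phi'\le1$. Let $J^*$ be its fixed point and let $q^*=J^*-c$. Kac's formula gives $J^*=G_p(h+pJ^*-\Phi(q^*))$ for every policy $p$. Hence
\begin{equation}\label{perf}
G_pk_p-J^*=G_p\big(\Phi(q^*)-pq^*+\lambda R(p)\big)\ge0,
\end{equation}
with equality for $p=B(q^*)$. In particular $\|J^*\|\le3/\beta\le3(m+\iota)$.

For bounded measurable $q$ and $p=B(q)$, define
\[
Tq=J^p-c,\qquad T_0q=G_pk_p-c,\qquad y=(q-q^*)/\lambda .
\]
Let $\psi(s)=s-1+e^{-s}$. Using $\lambda R(p)=pq-\Phi(q)$, we find
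\[
\Phi(q^*)-pq^*+\lambda R(p)=\lambda\big[py+\log(1-p+pe^{-y})\big]\le\lambda p\,\psi(y).
\]
Together with \eqref{perf} and \eqref{cost}, this yields
\begin{equation}\label{newton}
0\le T_0q-q^*\le\lambda\sup_E\psi(y),\qquad \|Tq-T_0q\|\le3\iota\le\lambda/10 .
\end{equation}

\medskip\noindent\textbf{Step 2: Entry into a neighborhood of $q^*$.}
Let $q_n=q^{p_n}$, so that $q_{n+1}=Tq_n$. Let $y_n=(q_n-q^*)/\lambda$ and $M_n=\sup_E y_n$. By \eqref{perf} and \eqref{cost}, we have $y_n\ge-1/10$ for all $n$ and $M_0\le6m/\lambda+1/10$.

The function $\psi$ is convex and $\psi(-1/10)<\psi(1/4)<0.03$. So \eqref{newton} gives
\[
M_{n+1}\le\psi(M_n\vee\tfrac14)+\tfrac1{10}\le(M_n\vee\tfrac14)-0.12,
\]
where we used $1-e^{-1/4}>0.22$. The same estimates show that $T$ maps the closed convex set
\[
\mathcal B=\{q:\ -\lambda/10\le q-q^*\le\lambda/4\}
\]
into itself. It follows that $q_n\in\mathcal B$ for $n\ge n_0$.

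\medskip\noindent\textbf{Step 3: Contraction on $\mathcal B$.}
Differentiate at $q\in\mathcal B$ in a direction $v$ with $\|v\|\le1$. Then $\dot p=p(1-p)v/\lambda$. Since $\lambda R'(p)=q$, Kac's formula shows that the derivative of $T_0$ is $G_p(\dot p\,(q-T_0q))$. Its norm is at most $\|q-T_0q\|/\lambda$, which is at most $1/4$ by \eqref{newton}.

The derivative of $(1-\eta_t)k_p(X_t)$ is
\[
(1-\eta_t)\Big[\big(\dot p\,(c+q)\big)(X_t)-k_p(X_t)\int_0^t\dot p(X_s)\,ds\Big].
\]
We have $p(1-p)\le\min(\frac14,e^{-|q|/\lambda})$, and $se^{-s}\le1/e$ for $s\ge0$. So this derivative is bounded by $(\frac14+\frac1e+\frac3e)/\lambda<2/\lambda$. Therefore $T-T_0$ has Lipschitz constant at most $2\iota/\lambda\le1/15$, and $T$ is a $\frac12$-contraction on $\mathcal B$.

Let $\hat q$ be its fixed point. Then $\hat p=B(\hat q)$ is an equilibrium. The set $\mathcal B$ has diameter less than $\lambda$ and $B$ is $1/(4\lambda)$-Lipschitz, so (b) follows. The iteration started at an equilibrium is constant, which gives uniqueness.

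\medskip\noindent\textbf{Step 4: Estimation.}
Take $p_0\equiv\frac12$. By (b), it suffices to estimate each $p_n(x)$ to any prescribed mean absolute error with a number of queries bounded uniformly over models and states. We use nested sampling, as in \cite{KMN}, and argue by induction on $n$.

Choose $H$ so that $\int_H^\infty D$ is small. Draw $t$ uniformly from $[0,H]$, draw $s_1,\dots,s_l$ independently and uniformly from $[0,t]$, and simulate $X$ at these times. The variable
\[
H\,D(t)\,k_{p_n}(X_t)\exp\Big(-\frac tl\sum_{i=1}^lp_n(X_{s_i})\Big)
\]
is bounded by $3H$. Its mean is within $3\int_H^\infty D+3H^2/\sqrt l$ of $J^{p_n}(x)$. It is also a uniformly continuous function of the $l+1$ values of $p_n$ that it uses, with a modulus independent of the model.

Replace these values by sufficiently accurate estimates in $[0,1]$, average independent copies, subtract $c(x)$ and apply $B$. This estimates $p_{n+1}(x)$, and none of the choices depends on the model or on $x$.
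\end{proof}

\section{Threshold Networks inside the Equilibrium Problem}\label{sec:net}

A \emph{network} consists of a finite set $I$ of nodes, a stochastic matrix $(w_{ij})_{i,j\in I}$ and thresholds $b_i\in[-1,2]$. Fix $\zeta=1/200$. We will assign to each node a state $g_i$, its \emph{gate}, so that a response $p'$ to $p$ obeys
\begin{equation}\label{rule}
\begin{aligned}
\sum_jw_{ij}\,p(g_j)\le b_i-\zeta&\quad\Longrightarrow\quad p'(g_i)\ge1-\zeta,\\
\sum_jw_{ij}\,p(g_j)\ge b_i+\zeta&\quad\Longrightarrow\quad p'(g_i)\le\zeta .
\end{aligned}
\end{equation}

\subsection{A cost stream on which the selves disagree}

Let $D$ be non-exponential, and let $S,S',S''$ be independent exponential variables of mean one. Define
\[
\Gamma(t,u)=D(t+u)-D(t)D(u),\qquad \Delta(u)=\E\,\Gamma(S,u),\qquad \delta=\E D(S)\in(0,1).
\]

\begin{lemma}\label{lem:stream}
There are rational numbers $r>0$ and $a$, with $|a|\le\frac1{16}\min\{1,r,(1-\delta)/m\}$, such that
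\[
A:=\frac a2\int_0^\infty\Delta(u)e^{-ru}\,du>0 .
\]
\end{lemma}

\begin{proof}
The function $F(u)=\E D(S+u)$ is $C^1$ and satisfies $F'=F-D$. If $\Delta\equiv0$, then $F=\delta D$. This gives $D'=(1-1/\delta)D$, so $D$ would be exponential.

Hence the continuous integrable function $\Delta$ is nonzero. Its Laplace transform is therefore nonzero at some rational $r>0$. Choose $a$ small and of the same sign.
\end{proof}

We also use
\[
M=\sup_t\|\Gamma(t,\cdot)\|_{L^1}\le2m,\qquad
\omega(s)=\sup_{|t-t'|\le s}\|\Gamma(t,\cdot)-\Gamma(t',\cdot)\|_{L^1}.
\]
The function $\omega$ is bounded and $\omega(0+)=0$. Moreover $A\le|a|m\le1/16$.

\subsection{The model associated with a network}

Let $\rho\in(0,1/8]$ and $\Lambda\ge1$ be rational parameters, and put $\kappa=\rho A/\Lambda$. The states are a gate $g_i$ and a delay state $d_i$ for each node, a stream state $\mathsf s$, and an absorbing state $\mathsf o$. The chain and the costs are as follows.
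\begin{center}
\begin{tabular}{c|c|l|c|c}
state&jump rate&next state&$h$&$c$\\\hline
$g_i$&$\Lambda$&$\mathsf s$ w.p.\ $\frac12$; $d_j$ w.p.\ $\rho w_{ij}$; $\mathsf o$ otherwise&$0$&$J^0-\kappa b_i$\\
$d_i$&$1$&$g_i$&$0$&$1$\\
$\mathsf s$&$r$&$\mathsf o$&$a$&$1$\\
$\mathsf o$&$0$&&$0$&$0$
\end{tabular}
\end{center}
Here $J^0=\int_0^\infty D(u)f(u)\,du$ is the cost of never activating, with $f(u)=\E_{g_i}h(X_u)$. Because $w$ is stochastic, $f$ depends neither on $i$ nor on the network. Note that $|c(g_i)|\le1/8$.

Call the states $d_i$ and $\mathsf s$ \emph{locked}. Given $\gamma>0$, call a policy \emph{regular} if it is at most $\ell:=2\gamma/(1-\delta)$ on locked states.

\begin{proposition}\label{prop:net}
One can choose $\rho$, $\Lambda$ and $\gamma>0$, depending only on $D$, so that the following hold for every network and every $\lambda\le\gamma$.
\begin{enumerate}
\item[(a)] Every $\gamma$-response to any policy is regular.
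\item[(b)] Every $\gamma$-response $p'$ to a regular policy $p$ satisfies \eqref{rule}.
\end{enumerate}
This remains true if the thresholds used to define $c$ are moved by at most $\zeta/8$ within $[-1,2]$. In particular, all costs can be taken rational.
\end{proposition}

\begin{proof}
\textbf{Step 1: Locked states.}
Under any policy, $\tau$ is stochastically larger than $S$, and the entropy term is nonpositive. Hence $J^p\le|a|m+\delta$. On locked states this gives $q^p\le-(1-\delta)/2$, and (a) follows from \eqref{resp}.

Now let $p$ be regular. Let $J^\circ$ be the cost, without entropy, of the policy that equals $p$ on gates and vanishes elsewhere. Activation at $\mathsf o$ affects only the entropy term. Starting from a gate, the mean time spent in locked states is at most $1+1/r$, and the pathwise cost without entropy is bounded by $2$. Coupling the two policies therefore gives
\begin{equation}\label{clean}
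|J^p(g_i)-J^\circ(g_i)|\le m\lambda+4\ell(1+1/r).
\end{equation}

\medskip\noindent\textbf{Step 2: The effect of activation at a gate.}
Activation at $g_j$ at time $t$ saves the remaining running cost and incurs the cost $c(g_j)$. The self at time zero values the net saving at
\[
\varphi_j(t)=\int_0^\infty D(t+u)f(u)\,du-D(t)c(g_j)=\varphi(t)+D(t)\kappa b_j,
\]
where $\varphi(t)=\int_0^\infty\Gamma(t,u)f(u)\,du$. So, under the policy defining $J^\circ$,
\begin{equation}\label{saving}
J^\circ(g_i)-c(g_i)=\kappa b_i-\sum_j\E_{g_i}\big[\varphi_j(\tau);\ \tau<\infty,\ X_\tau=g_j\big].
\end{equation}
We have $\varphi(0)=0$ and $|\varphi|\le M$, and $\omega$ is a modulus of continuity for $\varphi$.

Paths that visit a delay state have probability $\rho$. The direct jump to $\mathsf s$ contributes $\frac a2\int_0^u\Lambda e^{-\Lambda v}e^{-r(u-v)}dv$ to $f(u)$. Hence
\[
\big|f(u)-\tfrac a2e^{-ru}\big|\le\rho+\chi_\Lambda(u),
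\]
where $\chi_\Lambda\le1$ depends only on $r$ and $\Lambda$, and $\chi_\Lambda(u)\to0$ as $\Lambda\to\infty$ for each $u>0$. Put
\[
\omega_\Lambda=\E\,\omega\big((S'+S'')/\Lambda\big)+\int_0^\infty|\Delta(u)|\chi_\Lambda(u)\,du .
\]
By dominated convergence, $\omega_\Lambda\to0$ as $\Lambda\to\infty$.

\medskip\noindent\textbf{Step 3: The next gate dominates.}
Write $p_j=p(g_j)$. A visit to $g_j$ lasts an exponential time $T_j$ of rate $\Lambda+p_j$. Independently of its length, it ends in activation with probability $\pi_j=p_j/(\Lambda+p_j)\le1/\Lambda$. We split the sum in \eqref{saving} according to the gate visit at which activation occurs.
\begin{itemize}
\item The first visit contributes at most $(\omega_\Lambda+2\kappa)/\Lambda$ in absolute value.
\item Activation at the second visit, at $g_j$, has probability $(1-\pi_i)\rho w_{ij}\pi_j=\rho w_{ij}x_j/\Lambda$, where $x_j\in[0,1]$ and $|x_j-p_j|\le2/\Lambda$. Given this event, $\tau$ is distributed as a sum of independent copies of $T_i$, $S$ and $T_j$. So the conditional mean of $\varphi_j(\tau)$ is within $\omega_\Lambda+\rho M+2\kappa$ of $A$.
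\item Later activation has probability at most $\sum_{n\ge2}\rho^n/\Lambda\le2\rho^2/\Lambda$, and $|\varphi_j|\le M+2\kappa$.
\end{itemize}
Dividing by $\kappa=\rho A/\Lambda$, we obtain
\begin{equation}\label{err}
\Big|\frac{J^\circ(g_i)-c(g_i)}{\kappa}-\Big(b_i-\sum_jw_{ij}p_j\Big)\Big|
\le\frac{3\rho M}{A}+\frac{2\omega_\Lambda}{\rho A}+\frac6\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 4: Choice of constants.}
First choose $\rho$ so that $3\rho M/A\le\zeta/8$. Next choose $\Lambda$ so that the other two terms in \eqref{err} sum to at most $\zeta/8$. Finally choose $\gamma\le\kappa\zeta^2/2$ so that the right side of \eqref{clean} is at most $\kappa\zeta/8$. Allowing another $\zeta/8$ for moving the thresholds, we get
\begin{equation}\label{lin}
\Big|q^p(g_i)-\kappa\Big(b_i-\sum_jw_{ij}p_j\Big)\Big|\le\frac{\kappa\zeta}2 .
\end{equation}
Under either hypothesis in \eqref{rule}, $q^p(g_i)$ thus has the corresponding sign and has absolute value at least $\kappa\zeta/2$. Now \eqref{resp} gives (b).
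\end{proof}

\section{Failure of Learning at Low Temperature}\label{sec:low}

We recall the problem \textsc{Pure-Circuit}, which is PPAD-complete \cite{DFHM}. An instance has finitely many variables, each the output of exactly one operation. One must assign values in $\{0,1,\bot\}$ so that every operation is satisfied. There are two kinds of operations.
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}\label{thm:low}
Let $D$ be any non-exponential discount function. There is $\gamma=\gamma(D)>0$ such that the following hold whenever $\lambda+\eps\le\gamma$. All chains below have jump rates bounded by a constant depending only on $D$.
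\begin{enumerate}
\item[(a)] There are a model with eight states and a nonempty open set of initial policies such that, for every sequence of step sizes, no iterate of \eqref{PI} is an $\eps$-equilibrium.
\item[(b)] For every $N=2^n$ there are a chain with at most $6N$ states, a state $x_0$, and a family of models on this chain, such that learning the action at $x_0$ requires at least $N/3$ queries in the worst case.
\item[(c)] If $\eps>0$, computing an $\eps$-equilibrium of a finite model given by rational data is PPAD-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma$ from Proposition~\ref{prop:net}. Every $\eps$-equilibrium of a network model is then regular and satisfies \eqref{rule} with $p'=p$.

\medskip\noindent\textbf{Proof of (a).}
Take $I=\mathbb Z/3\mathbb Z$, $w_{i,i+1}=1$ and $b_i=\frac12$. For $k\in\mathbb Z$, put
\[
\xi_k=(-1)^k\big(2p(g_{k\bmod3})-1\big)\in[-1,1],
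\]
so that $\xi_{k+3}=-\xi_k$. With $\vartheta=2\zeta=1/100$, rule \eqref{rule} becomes
\begin{equation}\label{ring}
\xi_{k+1}\ge\vartheta\quad\Longrightarrow\quad\xi'_k\ge1-\vartheta .
\end{equation}
Let $\mathcal K$ be the set of regular policies for which some triple $(x,y,z)=(\xi_k,\xi_{k+1},\xi_{k+2})$ satisfies $z\ge\vartheta$ and
\begin{equation}\label{poly}
y\ge\vartheta,\qquad2x+z\ge3\vartheta,\qquad2y\ge x,\qquad3x+4y+5z\ge1 .
\end{equation}
These inequalities are strict at $(1,1,1)$, so $\mathcal K$ has nonempty interior. It contains no $\eps$-equilibrium: for such a policy, three applications of \eqref{ring} would lead from $\xi_{k+1}\ge\vartheta$ to $-\xi_{k+1}=\xi_{k-2}>0$.

It remains to show that $\mathcal K$ is invariant under \eqref{PI}. Let $p\in\mathcal K$. By \eqref{ring}, the corresponding triple of $B(q^p)$ has its first two entries in $[1-\vartheta,1]$ and its third in $[-1,1]$. It therefore satisfies \eqref{poly}. By convexity, the next iterate is regular and its triple, again written $(x,y,z)$, satisfies \eqref{poly}. If $z\ge\vartheta$, we are done.

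Suppose that $z<\vartheta$. We show that the triple with index $k-1$, namely $(-z,x,y)$, meets all the conditions. Its last entry is at least $\vartheta$. From \eqref{poly} we get
\[
x\ge\vartheta,\qquad 2x\ge-z,\qquad 10y\ge3x+4y\ge1-5z\ge1-5\vartheta .
\]
The last inequality gives $-2z+y\ge3\vartheta$. Finally,
\[
-3z+4x+5y\ge-3z+\tfrac54(3x+4y)\ge\tfrac54-\tfrac{37}4\vartheta\ge1 .
\]
So the next iterate lies in $\mathcal K$.

\medskip\noindent\textbf{Proof of (b).}
Given an $\eps$-equilibrium, give node $i$ the value $0$ if $p(g_i)\le\zeta$, the value $1$ if $p(g_i)\ge1-\zeta$, and the value $\bot$ otherwise. By \eqref{rule}:
\begin{itemize}
\item a node with one input and threshold $\frac12$ negates a Boolean input;
\item a node with two inputs of weight $\frac12$ and threshold $\frac14$ satisfies NOR;
\item a node with threshold $-1$ has value $0$, and a node with threshold $2$ has value $1$, whatever their inputs.
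\end{itemize}

Take $N$ constant nodes, each its own input. Combine them by a binary tree in which each vertex is a NOR followed by a negation, so that the root computes their OR. This uses $3N-2$ nodes and $6N-2$ states. Let $x_0$ be the gate of the root.

In model $0$, all leaves have value $0$. In model $j$, only leaf $j$ has value $1$. These two models differ only in the value of $c$ at one state. Every $\eps$-equilibrium has $p(x_0)\le\zeta$ in model $0$ and $p(x_0)\ge1-\zeta$ in model $j$.

Suppose that an algorithm makes at most $Q$ queries. In model $0$, the gate of some leaf $j$ is queried with probability at most $Q/N$. The runs in models $0$ and $j$ can be coupled to agree until that query. But the output exceeds $\frac12$ with probability at most $\frac13$ in model $0$ and at least $\frac23$ in model $j$. Hence $Q\ge N/3$.

\medskip\noindent\textbf{Proof of (c).}
Given an instance of \textsc{Pure-Circuit}, create one node for each variable, and implement NOR as above. For a PURIFY operation with input $u$, add two nodes with single input $u$ and thresholds $\frac13$ and $\frac23$. Let the two outputs be their negations.

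The number $p(g_u)$ is at distance at least $\frac16$ from one of these thresholds, so at least one output is Boolean. If $u$ is Boolean, both outputs equal $u$. Thus every $\eps$-equilibrium yields a solution of the instance.

The number of states is linear in the size of the instance. All rates and costs belong to a finite set of rationals that depends only on $D$. So the reduction runs in polynomial time.
\end{proof}

We now compare the two thresholds. Call $D$ \emph{weighted} if $D(t)=\E e^{-\Theta t}$ for a random rate $\Theta\in[\beta_1,\beta_2]\subset(0,\infty)$, and \emph{nondegenerate} if $v:=\operatorname{Var}\Theta>0$.

\begin{corollary}\label{cor:var}
There is $c_0=c_0(\beta_1,\beta_2)>0$ such that, for every nondegenerate weighted $D$:
\begin{itemize}
\item the conclusions of Theorem~\ref{thm:high} hold if $30\beta_1^{-3}v<\lambda\le1$;
\item the conclusions of Theorem~\ref{thm:low} hold if $\lambda+\eps\le c_0v$.
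\end{itemize}
\end{corollary}

\begin{proof}
By Jensen's inequality, $D(t)\ge e^{-t\E\Theta}$. Taylor's formula then gives
\begin{equation}\label{var}
\iota(D)\le\int_0^\infty\big(D(t)-e^{-t\E\Theta}\big)dt=\E\frac1\Theta-\frac1{\E\Theta}\le\frac v{\beta_1^3}.
\end{equation}

For the second assertion, note that $\Gamma(t,u)=\operatorname{Cov}(e^{-\Theta t},e^{-\Theta u})$. The covariance of two Lipschitz functions of $\Theta$ is bounded by $v$ times the product of their Lipschitz constants. Hence, with $C=C(\beta_1,\beta_2)$,
\[
M\le Cv,\qquad\omega(s)\le Cvs,\qquad|\Delta(u)|\le Cv\,ue^{-\beta_1u}.
\]
We also have $m\le1/\beta_1$ and $1-\delta\ge\beta_1/(1+\beta_1)$. So in Lemma~\ref{lem:stream} we may take $r=1$ and $a>0$ depending only on $\beta_1$. Then
\[
A=\frac a2\operatorname{Var}\frac1{1+\Theta}\ge\frac{a\,v}{2(1+\beta_2)^4}.
\]
The factor $v$ cancels in \eqref{err}, so $\rho$ and $\Lambda$ can be chosen to depend only on $\beta_1$ and $\beta_2$. Then $\kappa$ is at least a constant multiple of $v$, and $\gamma$ can be chosen so as well.
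\end{proof}

\begin{remark}
Let $\lambda>0$ and let $p^*$ be optimal for the exponential discount rate $\E\Theta$. Replacing this discount function by $D$ changes $q^{p^*}$ by at most $3\beta_1^{-3}v$, by \eqref{cost} and \eqref{var}. The equilibrium defect is $1$-Lipschitz in $q$, so $p^*$ is a $3\beta_1^{-3}v$-equilibrium. Thus a tolerance of order $v$ is reached by ignoring the inconsistency altogether. At low temperature, improving this by a sufficiently large constant factor is already PPAD-hard.
\end{remark}

\section{Singular Activation}\label{sec:sing}

We now remove the entropy and the bound on the rate. Assume that $D$ has a bounded continuous derivative. Consider a finite chain with jump rates $\nu(x)>0$ and jump kernel $P$, where an absorbing state is regarded as jumping to itself. A policy is now a map $p:E\to[0,\infty]$, and $p(x)=\infty$ means that $\eta$ jumps to one on arrival at $x$.

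Put $\pi=p/(\nu+p)\in[0,1]$. Let $J^p_t$ be the cost with $D$ replaced by $D(t+\cdot)$. At a state $x$, let $T$ be exponential with rate $\nu(x)+p(x)$, with $T=0$ if $p(x)=\infty$. Define
\begin{equation}\label{qt}
\tilde q(x)=\E\Big[\frac{D(T)h(x)+D'(T)c(x)}{\nu(x)}+PJ^p_T(x)-D(T)c(x)\Big].
\end{equation}
Conditioning on the first jump or activation gives $J^p-c=(1-\pi)\tilde q$. If $p(x)=\infty$, postponing activation by a short time $s$ changes the cost by $s\,\nu(x)\tilde q(x)+o(s)$. So the weak equilibrium conditions of the type used in \cite{CL} require $\pi=1$ where $\tilde q>0$ and $\pi=0$ where $\tilde q<0$. We call $p$ an $\eps$-equilibrium if
\[
(1-\pi)\tilde q^++\pi\tilde q^-\le\eps\quad\text{on }E.
\]

\begin{theorem}\label{thm:sing}
If $D$ is non-exponential and has a bounded continuous derivative, then parts (b) and (c) of Theorem~\ref{thm:low} hold in this setting for all sufficiently small $\eps$, with $\pi(x_0)$ as the action to be learned.
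\end{theorem}

\begin{proof}
Use the model of Section~\ref{sec:net} with $\kappa=\rho A$. It suffices to prove \eqref{rule} for every $\eps$-equilibrium, with both $p$ and $p'$ replaced by $\pi$. The constants in $O(\cdot)$ below depend only on $D$.

\medskip\noindent\textbf{Step 1: Locked states.}
Since $D'\le0$ and $|a|\le r/16$, formula \eqref{qt} gives $\tilde q(\mathsf s)\le-\frac12\E D(S/r)$. Hence $\pi(\mathsf s)=O(\eps)$. For small $\eps$ it follows that
\[
J^p_t(g_j)\le D(t)\big(|a|/r+\tfrac18+\rho+\pi(\mathsf s)\big)\le\tfrac12D(t).
\]
The four terms bound, in order, the running cost and the costs of activation at a gate, at a delay state and at $\mathsf s$. Therefore $\tilde q(d_j)\le-\delta/2$ and $\pi(d_j)=O(\eps)$. Suppressing activation at locked states thus changes $\tilde q(g_i)$ by $O(\eps)$.

\medskip\noindent\textbf{Step 2: Gates.}
Let $J_t^0$ be the shifted cost of never activating. It is Lipschitz in $t$, uniformly in $\rho$ and $\Lambda$, and $J^0=\E\,PJ^0_{S/\Lambda}(g_i)$. At a gate we have $\E T\le1/\Lambda$. So replacing $J^p_T$ by $J^0_T$ in \eqref{qt} gives $\kappa b_i+O(1/\Lambda)$.

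From this we subtract the expected saving $\varphi_j(\tau)$, as in \eqref{saving}. Activation at the next gate, $g_j$, has probability $\rho w_{ij}\pi(g_j)$, and its mean saving is within $\omega_\Lambda+\rho M+2\kappa$ of $A$. Later activation has probability at most $2\rho^2$. Hence
\[
\frac{\tilde q(g_i)}\kappa=b_i-\sum_jw_{ij}\pi(g_j)+O\Big(\rho+\omega_\Lambda+\frac{\Lambda^{-1}+\eps}\rho\Big).
\]
Choose $\rho$, then $\Lambda$, then the bound on $\eps$, as in Step 4 of Proposition~\ref{prop:net}.
\end{proof}

\section{Brownian Risk Exposure}\label{sec:bm}

We return to the setting of Section~\ref{sec:model}, with the state process $X_t=x+\mu t+\sigma W_t$. Here $W$ is a standard Brownian motion and $\mu,\sigma>0$.

\begin{theorem}\label{thm:bm}
Let $D$ be nondegenerate and weighted. There is $\gamma=\gamma(D)>0$ such that the following hold whenever $\sigma/\mu\le\gamma$ and $\lambda+\eps\le\gamma$.
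\begin{enumerate}
\item[(a)] There are periodic costs $h,c:\mathbb R\to[-1,1]$ and an initial policy such that, for every sequence of step sizes, no iterate of \eqref{PI} is an $\eps$-equilibrium.
\item[(b)] No algorithm with a bounded number of queries learns the action at $0$ for all piecewise continuous $h,c:\mathbb R\to[-1,1]$.
\end{enumerate}
\end{theorem}

After rescaling space we may assume that $\mu=1$. We first compare with the deterministic motion, uniformly over policies.

\begin{lemma}\label{lem:noise}
As $\sigma\to0$, $J^p(x)$ converges to its value at $\sigma=0$, uniformly in $x$, $p$, $h$, $c$ and $\lambda$.
\end{lemma}

\begin{proof}
For Borel $u$ with $|u|\le1$, choose $U$ with
\[
U'(y)=\frac2{\sigma^2}\int_{-\infty}^ye^{-2(y-z)/\sigma^2}u(z)\,dz .
\]
Then $U'$ is Lipschitz, $|U'|\le1$, and $U'+\frac{\sigma^2}2U''=u$ almost everywhere. The It\^o--Tanaka formula gives
\begin{equation}\label{occ}
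\E_x\Big|\int_0^tu(X_s)\,ds-\int_x^{X_t}u(y)\,dy\Big|\le\sigma^2+\sigma\sqrt t .
\end{equation}
Replacing the upper limit $X_t$ by $x+t$ adds at most $\sigma\sqrt t$.

Truncate \eqref{cost} at time $H$, with error at most $3\int_H^\infty D$. By \eqref{occ} with $u=p$, we may replace $1-\eta_t$ by $\exp(-(\int_x^{X_t}p)^+)$, with error at most $3H(\sigma^2+\sigma\sqrt H)$. Now apply \eqref{occ} to
\[
u(y)=\tfrac13k_p(y)\exp\Big(-\Big(\int_x^yp\Big)^+\Big)
\]
and integrate by parts against the monotone function $D$. This yields the truncated deterministic cost, with a further error of at most $3(\sigma^2+2\sigma\sqrt H)$. Let $\sigma\to0$ and then $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
\textbf{Step 1: The costs.}
Fix $0<a\le\min\{1,(1-\delta)/(4m)\}$. Let $L\ge2$, $\theta\in(0,\frac12)$ and $b_i\in[-1,2]$ for $i\in\mathbb Z$. Divide each interval $[iL,(i+1)L)$ into three zones.
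\begin{center}
\begin{tabular}{l|c|c|c|c}
zone&position&$h$&$c(x)$&reference policy $p^0$\\\hline
gate $i$&$iL+[0,\theta)$&$a$&$J^0_0(x)-\kappa b_i$&$0$\\
locked&$iL+[\theta,1)$&$a$&$1$&$0$\\
active&$iL+[1,L)$&$1$&$-1$&$1$
\end{tabular}
\end{center}
Here $J^0_t(y)=\int_0^\infty D(t+u)f_y(u)\,du$ is the shifted cost of $p^0$ at $\sigma=\lambda=0$. That is,
\[
f_y(u)=a\,\big(1-p^0(y+u)\big)\exp\Big(-\int_y^{y+u}p^0\Big).
\]
In this proof we set
\[
A=\int_0^\infty\Gamma(L,u)f_0(u)\,du,\qquad\kappa=e^{-(L-1)}\theta A .
\]

For $t,u>0$ we have $\Gamma(t,u)=\operatorname{Cov}(e^{-\Theta t},e^{-\Theta u})>0$. Since $D$ is log-convex, $\Gamma(t,u)/D(t)$ is nondecreasing in $t$. Since $f_0=a$ on $[0,1)$, it follows that $A\ge a_0D(L)$ for some $a_0>0$ independent of $L$ and $\theta$. For small $\theta$, the values of $c$ on gates lie in $[0,1]$.

\medskip\noindent\textbf{Step 2: Locked and active zones.}
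Put $\ell=2\gamma/(1-\delta)$. Call $p$ regular if $p\le\ell$ on locked zones and $p\ge1-\ell$ on active zones.

For every policy we have $k_p\ge-\lambda$. So $q^p\ge1-m\lambda\ge\frac12$ on active zones when $\gamma$ is small. If $p\ge1-\ell$ on active zones, then $k_p\le a+\ell+p$ everywhere, and hence $J^p\le(a+\ell)m+\delta$. For small $\gamma$ this gives $q^p\le-(1-\delta)/2$ on locked zones. By \eqref{resp}, every $\gamma$-response to a regular policy is regular, and so is every $\eps$-equilibrium.

\medskip\noindent\textbf{Step 3: Gates.}
First take $\sigma=0$, and let $p$ be regular. Let $p^\circ$ equal $p$ on gates and $p^0$ elsewhere. Write $\eta^\circ$ for its activated fraction and $J^\circ$ for its cost without entropy. Since $\int_0^\infty(1+t)D(t)\,dt<\infty$, we have $\|J^p-J^\circ\|\le C\gamma$. Here and below, $C$ depends only on $D$.

Differentiating $(1-\eta^\circ_t)J^0_t(x+t)$ and integrating over $[0,\infty)$ gives
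\begin{equation}\label{line}
J^0_0(x)-J^\circ(x)=\int_0^\infty(1-\eta^\circ_t)\,(p^\circ-p^0)(x+t)\,\varphi(t,x+t)\,dt,
\end{equation}
where $\varphi(t,y)=J^0_t(y)-D(t)c(y)$. The integrand vanishes off the gates. On gate $j$,
\[
\varphi(t,y)=\int_0^\infty\Gamma(t,u)f_y(u)\,du+D(t)\kappa b_j,\qquad|\varphi(t,y)|\le CD(t).
\]

Let $\bar p_j$ be the average of $p$ over gate $j$, and let $x$ lie in gate $i$. The right side of \eqref{line} has three parts.
\begin{itemize}
\item On gate $i$ we have $t\le\theta$. Its contribution is at most $\theta(C\theta+2\kappa)$ in absolute value, which is $o(\kappa)$ as $\theta\to0$ with $L$ fixed.
\item On gate $i+1$ we have $|t-L|\le\theta$, $1-\eta^\circ_t=e^{-(L-1)}(1+O(\theta))$ and $\varphi=A+o(1)$. Its contribution is $\kappa(\bar p_{i+1}+o(1))$.
\item All later gates contribute at most $C\theta D(L)\sum_{n\ge2}e^{-n(L-1)}\le Ce^{-L}\kappa$ in absolute value.
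\end{itemize}
These estimates are uniform in $p$, $x$, $i$ and the thresholds. Choose $L$ large, then $\theta$ small, then $\gamma$ small. By Lemma~\ref{lem:noise}, for all $\sigma\le\gamma$ we obtain
\[
|q^p(x)-\kappa(b_i-\bar p_{i+1})|\le\kappa\zeta/2\quad\text{on gate }i .
\]
Take also $\gamma\le\kappa\zeta^2/2$. Then rule \eqref{rule} holds with input $\bar p_{i+1}$, and its conclusion holds at every point of gate $i$.

\medskip\noindent\textbf{Step 4: Conclusion.}
For (a), take $b_i\equiv\frac12$. Let $p_0$ be the $3L$-periodic policy that equals $1,0,1$ on gates $0,1,2$ and equals $p^0$ off the gates. All iterates are $3L$-periodic. The proof of Theorem~\ref{thm:low}(a) applies to their three gate averages.

For (b), fix $N$. In model $0$, take $b_{2N}=-1$ and all other thresholds equal to $\frac12$. For $1\le j\le N$, obtain model $j$ from model $0$ by setting $b_{2j}=2$. This changes the costs only on gate $2j$. An even number of negations leads back to gate $0$. So every $\eps$-equilibrium has $p(0)\le\zeta$ in model $0$ and $p(0)\ge1-\zeta$ in model $j$. The argument of Theorem~\ref{thm:low}(b) shows that $N/3$ queries are needed, and $N$ is arbitrary.
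\end{proof}

\begin{remark}
For $\lambda>0$, part (b) is not caused by a lack of equilibria. The functions $J^p$ are mixtures of Brownian resolvents of uniformly bounded functions, so they are uniformly bounded and uniformly Lipschitz. The map $J\mapsto J^{B(J-c)}$ is continuous for locally uniform convergence, and the Schauder--Tychonoff theorem gives a fixed point. The obstacle is that the equilibrium action at the origin can be reversed by changing the cost on one short interval arbitrarily far away.
\end{remark}

\end{document}
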